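# The Gain from Repeated Rounding in Low-Rank MAP Relaxations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study binary pairwise MAP inference with $n$ variables and positive semidefinite weights, relaxed to unit vectors in $\mathbb R^k$. Frostig, Wang, Liang and Manning proved that hyperplane rounding keeps a fraction $2/(\pi\gamma(k))$ of the relaxed value in expectation, and reported that the best of several roundings does better. We ask how much better, in the worst case, at an optimum of the relaxation. For large $n$ and $C\sqrt{\log n}\le k\le\log n$, with $C$ an absolute constant, the fraction improves by a factor $1+2^{\Theta(k)}/n$. The best of $n$ random hyperplanes achieves such a gain on every instance, and instances built from lattices show that no rounding can exceed this form. For $\log n\ll k\le n^{o(1)}$ the gain saturates at $n^{-1/2+o(1)}$. The worst-case gain of the average rounding is at most $2k/n$ throughout.

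## 1 Introduction

Maximum *a posteriori* (MAP) inference in a binary pairwise Markov random field amounts to maximizing $x^\top Ax$ over $x\in\{-1,1\}^n$. The relax-and-round method of Frostig et al. [1] replaces each variable by a unit vector in $\mathbb R^k$, optimizes, and cuts the vectors with random hyperplanes. For $A\succeq0$, their Theorem 3.5 guarantees that the average cut keeps a fraction $c_k=2/(\pi\gamma(k))$ of the relaxed value. Their algorithm, however, returns the best cut it sees. This paper asks how far that step, or any other rounding, can raise the guarantee.

The constant $c_k$ is optimal when $k$ is fixed and $n\to\infty$ [4, 5], so the answer depends on both $n$ and $k$. Random instances limit the relative gain to $O(\sqrt{k/n})$. For fixed $k$, the best published bounds we know of place it between orders $n^{-2}$ and $n^{-1/2-3/(2k-2)}$ [8, 9, 10].

The first part of this paper proves guarantees. For $C\sqrt{\log n}\le k\le\log n$, repeated rounding gains at least $e^{ck}/n$, which is exponentially more than can be guaranteed for the average. The proof confronts two estimates on spherical harmonics. A small gain forces the relaxed solution to look uniform up to a certain degree, by the sharp Hardy–Littlewood–Sobolev inequality. An argument modeled on the Kabatiansky–Levenshtein sphere-packing bound shows that $n$ vectors stop looking uniform slightly before that degree.

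The second part constructs instances. We weight the points of a random lattice by the autocorrelation of a ball. On the resulting model even the MAP assignment gains only $O(\sqrt k\,2^k/n)$. For small $k$ this is nearly the square of the bound from random instances.

Finally, we show that the lattice phenomenon ends at logarithmic rank. For $\log n\ll k\le n^{o(1)}$, random instances have the right exponent.

## 2 Setup and background

**Notation.** Logarithms are natural, and $k\ge3$. We write $\mathcal S$ for the unit sphere of $\mathbb R^k$, and $\theta,\theta'$ for independent uniform points of $\mathcal S$. Norms $\|\cdot\|_p$ of functions on $\mathcal S$ use the uniform probability measure. We write $F_\ell$ for the component of $F$ in the spherical harmonics of degree $\ell$. With $\gamma(k)=\frac2k\big(\Gamma(\frac{k+1}2)/\Gamma(\frac k2)\big)^2$ as in [1], put

$$m_k=\mathbb E|\theta_1|,\qquad c_k=k\,m_k^2=\frac{2}{\pi\gamma(k)}\in\Big[\frac2\pi,1\Big].$$

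Following [1], let $\mathrm{IQP}(x)=x^\top Ax$ for $x\in\{-1,1\}^n$, and let $\mathrm{LRP}_k(X)=\operatorname{tr}(X^\top AX)$ for $X\in\mathbb R^{n\times k}$ with unit rows $X_i$. Randomized rounding is $\mathrm{rrd}(X)=\operatorname{sign}(X\theta)$, with $\operatorname{sign}(0)=1$.

**Definition 2.1.** *A feasible $X$ is a* sweep fixed point *if $AX=\operatorname{diag}(w)X$ for some $w\ge0$.*

These are the points that the coordinate update of [1] leaves unchanged. If $A\succeq0$, every global maximizer is one. Indeed, the objective is convex, so turning $X_i$ toward $(AX)_i$ would otherwise increase it.

**Definition 2.2.** *The* gains *$\Delta_{\rm avg}$, $\Delta_{\rm best}$ and $\Delta_{\rm MAP}$ are defined by*

$$
\begin{aligned}
c_k(1+\Delta_{\rm avg}(n,k))&=\inf\ \mathbb E[\mathrm{IQP}(\mathrm{rrd}(X^\star))]\,/\,\mathrm{LRP}_k(X^\star),\\
c_k(1+\Delta_{\rm best}(n,k))&=\inf\ \max_{g\in\mathcal S}\mathrm{IQP}(\operatorname{sign}(X^\star g))\,/\,\mathrm{LRP}_k(X^\star),\\
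c_k(1+\Delta_{\rm MAP}(n,k))&=\inf\ \max_{x}\mathrm{IQP}(x)\,/\,\mathrm{LRP}_k(X^\star).
\end{aligned}
$$

*Each infimum is over nonzero $n\times n$ matrices $A\succeq0$ and global maximizers $X^\star$ of $\mathrm{LRP}_k$.*

Theorem 3.5 of [1] says that $\Delta_{\rm avg}\ge0$. Clearly $\Delta_{\rm avg}\le\Delta_{\rm best}\le\Delta_{\rm MAP}\le\pi/2-1$. The last gain bounds what any rounding can guarantee, whatever its running time. Padding $A$ with zeros shows that all three are nonincreasing in $n$.

## 3 Understanding the gain from repeated rounding

Our main result is the following.

**Theorem 3.1.** *There are absolute constants $c,C>0$ such that:*

*(a) If $n$ is sufficiently large and $C\sqrt{\log n}\le k\le\log n$, then*

$$\frac{e^{ck}}n\le\Delta_{\rm best}(n,k)\le\Delta_{\rm MAP}(n,k)\le\frac{108\sqrt k\,2^k}{n}.$$

*(b) If $k/\log n\to\infty$ and $k=n^{o(1)}$, then $\Delta_{\rm best}$ and $\Delta_{\rm MAP}$ are both $n^{-1/2+o(1)}$.*

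*(c) If $k\le n$, then $\Delta_{\rm avg}(n,k)\le2k/n$.*

*The lower bounds in (a) and (b) hold at every sweep fixed point of positive value, for every $A\succeq0$. The best of $n$ independent roundings attains them with probability $1-o(1)$.*

This section develops the lower bounds and Section 4 the upper bounds. Complete proofs are in Appendix A.

### 3.1 Rounding gains whenever the support function fluctuates

For a probability measure $\mu$ on $\mathcal S$, define

$$H_\mu(\theta)=\frac1{m_k}\int|\langle x,\theta\rangle|\,d\mu(x),\qquad D(n,k)=\inf_{|\operatorname{supp}\mu|\le n}\|H_\mu-1\|_1 .$$

The function $H_\mu$ has mean 1. When $\mu$ has finite support, it is the support function of a zonotope.

**Proposition 3.2.** *Let $A\succeq0$, let $X$ be a sweep fixed point with $\mathrm{LRP}_k(X)>0$, and put $\varepsilon=D(n,k)/(4k^3)$. Then*

$$\Pr\big[\mathrm{IQP}(\mathrm{rrd}(X))\ge(1+\varepsilon)\,c_k\,\mathrm{LRP}_k(X)\big]\ge\varepsilon .$$

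It remains to bound $D$ from below. The classical argument of [7] bounds an $L^2$ norm. That does not suffice here, because $H_\mu-1$ can be concentrated on a very small set.

### 3.2 The gain grows exponentially with the rank

Let $P_\ell$ be the Gegenbauer polynomial of degree $\ell$ for $\mathcal S$, normalized by $P_\ell(1)=1$. The nonuniformity of $\mu$ at degree $\ell$ is

$$e_\ell(\mu)=\iint P_\ell(\langle x,y\rangle)\,d\mu(x)\,d\mu(y)\ \ge0 .$$

For $n$ independent uniform points and $\ell\ge1$, its mean is $1/n$. The next lemma says that no configuration stays far below that level for long.

**Lemma 3.3.** *There are absolute constants $k_0,N_0$ with the following property. If $k\ge k_0$ and $N=n^{1/(k-2)}\ge N_0$, then every even probability measure $\mu$ on $\mathcal S$ with at most $2n$ atoms has*

$$e_\ell(\mu)\ge10^{-4}/n\qquad\text{for some }1\le\ell\le0.496\,kN .$$

The argument needs the constant $0.496$ to be below $1/2$. A bounded function with $L^1$ norm about $1/n$ has only an exponentially small share of its energy at degrees below $(\frac12-\eta)kN$, for any fixed $\eta>0$ and large $k,N$. Applying this to $H_\mu-1$ gives the following.

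**Theorem 3.4.** *After enlarging $k_0$ and $N_0$, for all $k\ge k_0$ and $n\ge N_0^{k-2}$,*

$$D(n,k)\ge e^{k/10^5}\,n^{-1-5/(k-2)} .$$

### 3.3 The gain saturates beyond logarithmic rank

At higher rank, nonuniformity already appears at degree $o(\log n)$. Hypercontractivity prevents harmonics of such low degree from concentrating.

**Theorem 3.5.** *If $k/\log n\to\infty$ and $k=n^{o(1)}$, then $D(n,k)\ge n^{-1/2-o(1)}$.*

In summary, in the ranges of Theorem 3.1 the guaranteed gain grows exponentially in $k$ and then levels off at $n^{-1/2+o(1)}$.

## 4 Instances that limit every rounding

Given $b_1,\dots,b_n\in\mathbb R^k$, not all zero, let $A_{ij}=\langle b_i,b_j\rangle$ and $h(\theta)=\sum_i|\langle b_i,\theta\rangle|$. Then

$$\max_x\mathrm{IQP}(x)=\max_x\Big|\sum_ix_ib_i\Big|^2=(\max h)^2 .$$

Taking $X_i$ to be the direction of $b_i$ gives

$$\mathrm{LRP}_k(X^\star)\ge\Big\|\sum_ib_iX_i\Big\|_F^2\ge\frac1k\Big(\sum_i|b_i|\Big)^2=\frac{(\mathbb Eh)^2}{c_k}.$$

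Therefore

$$1+\Delta_{\rm MAP}(n,k)\le(\max h/\mathbb Eh)^2. \tag{1}$$

We thus need $h$ to rise very little above its mean, although it may dip far below it.

**Lattice weights.** Let $\varphi$ be the uniform probability density on the unit ball, and let $W=\varphi*\varphi$. Given a lattice $\Lambda\subset\mathbb R^k$ of covolume $v$, use the vectors

$$b_x=v\,W(x)\,x,\qquad x\in\Lambda,\quad 0<|x|<2 .$$

The function $h$ is then a Riemann sum for $I=\int W(x)|x_1|\,dx$. Its error has a one-sided bound that does not depend on the direction.

**Lemma 4.1.** *Put $V=v\sum_{x\in\Lambda}W(x)-1$. Then $V\ge0$, and $h(\theta)\le I+V$ for every $\theta\in\mathcal S$.*

Averaging over lattices gives the upper bound in Theorem 3.1(a).

**Theorem 4.2.** *For all $n$ and $k$, $\ \Delta_{\rm MAP}(n,k)\le108\sqrt k\,2^k/n$.*

**Random weights.** The remaining upper bounds use standard random constructions.

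**Proposition 4.3.** *For $k\le n$, $\ \Delta_{\rm MAP}(n,k)\le8\sqrt{k/n}$ and $\Delta_{\rm avg}(n,k)\le2k/n$.*

## 5 Related work and concluding remarks

Hyperplane rounding is due to Goemans and Williamson [2]. Nesterov [3] proved the ratio $2/\pi$ for positive semidefinite weights, and Alon and Naor [6] showed it to be tight using random vectors. The constants $\gamma(k)$ and their sharpness come from [4, 5]. A recent preprint [12] gives sharp constants for local optimization at rank $k$ followed by the best hyperplane. Our question is how the rounding factor depends on the number of variables.

Geometrically, $\max h/\mathbb Eh$ is the ratio of a zonotope's circumradius to half its mean width. Joós and Lángi [10] studied its minimum in fixed dimension, and [11] relates it to large signed sums of vectors. The lower bound in [10], of order $n^{-2}$, comes from planar projections, a device we reuse in Appendix A.8. The upper bound there comes from two-sided approximation of the ball, whose optimal rate is $n^{-1/2-3/(2k-2)}$ [7, 8, 9]. Since $\max H_\mu-1\ge\frac12\|H_\mu-1\|_1$, our proofs show that the minimum ratio is $1+2^{\Theta(k)}/n$ in the range of Theorem 3.1(a).

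Several ingredients are borrowed. Lemma 3.3 is a robust lower bound for weighted spherical designs. Yudin's bound for designs [13] corresponds to the constant $1/2$, which is just too weak for us. We go below it by running the Kabatiansky–Levenshtein argument [14] on a sphere in frequency space, in the spirit of [15], with a test vector of the kind used in [16]. Keeping only the diagonal terms of a positive definite sum is classical; see [17] for a recent use. Lemma 4.1 combines the identity behind Stolarsky's principle [18] with Kendall's random shift of a lattice [19].

Some questions remain open. We do not determine the base of the exponential in Theorem 3.1(a), nor the exact exponent when $k$ is a constant multiple of $\log n$. Our bounds do not match for $k<C\sqrt{\log n}$. The constants in the lower bound are poor, so it says nothing about the rank $k=4$ used in the experiments of [1].

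## A Appendix: proofs

### A.1 Facts about spherical harmonics

We use the following standard facts; see [20]. Let $t=\langle\theta,\theta'\rangle$. The dimension $d_\ell$ of the harmonics of degree $\ell$ satisfies

$$\binom{\ell+k-2}{\ell}\le d_\ell\le\binom{\ell+k}{\ell}.$$

The polynomials $Z_\ell=\sqrt{d_\ell}\,P_\ell$ are orthonormal for the law of $t$. They satisfy

$$tZ_\ell=\beta_\ell Z_{\ell+1}+\beta_{\ell-1}Z_{\ell-1},\qquad\beta_\ell^2=\frac{(\ell+1)(\ell+k-2)}{(2\ell+k)(2\ell+k-2)} .$$

Also $|P_\ell|\le1$ on $[-1,1]$, and $F_\ell(\theta)=d_\ell\,\mathbb E_{\theta'}[F(\theta')P_\ell(t)]$.

A polynomial is of *positive type* if its coefficients in the basis $Z_\ell$ are nonnegative. Such polynomials give positive semidefinite kernels on $\mathcal S$. They are closed under products, and their maximum modulus on $[-1,1]$ is attained at 1.

If $U=\sum_\ell\hat U_\ell Z_\ell$ and $F(\theta)=\int U(\langle x,\theta\rangle)\,d\mu(x)$, the addition formula gives

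$$\|F_\ell\|_2^2=\hat U_\ell^2\,e_\ell(\mu). \tag{2}$$

For $\ell=2j\ge2$, the eigenvalue of the cosine transform is

$$\frac{\mathbb E[\,|t|\,P_\ell(t)]}{m_k}=\frac{(-1)^{j-1}(2j-3)!!}{(k+1)(k+3)\cdots(k+2j-1)}, \tag{3}$$

where $(-1)!!=1$. So the square of the coefficient of $Z_\ell$ in $|t|/m_k$ is at least

$$\frac{((2j-3)!!)^2}{(2j)!}\prod_{i=1}^j\frac{(k+2i-3)(k+2i-2)}{(k+2i-1)^2}\ \ge\ \frac1{\ell^3}\Big(\frac{k-1}{k+\ell-1}\Big)^2\ \ge\ \ell^{-5}.$$

Here we used $(2j-1)!!/(2j)!!\ge1/(2j)$ and $k\ge3$.

Symmetrizing $\mu$ does not change $H_\mu$. In bounding $D(n,k)$ we may therefore take $\mu$ even with at most $2n$ atoms. Then $e_\ell=0$ for odd $\ell$, and (2) gives

$$e_\ell(\mu)\le\ell^5\,\|(H_\mu)_\ell\|_2^2\qquad(\ell\ge1). \tag{4}$$

Finally, $0\le H_\mu\le1/m_k\le k$, so $|H_\mu-1|\le k$.

### A.2 Proof of Proposition 3.2

*Proof.* Scale $A$ so that $\mathrm{LRP}_k(X)=\sum_iw_i=1$. Put

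$$\mu=\sum_iw_i\delta_{X_i},\qquad H=H_\mu,\qquad Q(\theta)=k\sum_iw_i\langle X_i,\theta\rangle^2 .$$

Let $y=X\theta$ and $x=\operatorname{sign}(y)$. Since $Ay=\operatorname{diag}(w)y$, we have $x^\top Ay=m_kH$ and $y^\top Ay=Q/k$. Expanding $(x-km_ky)^\top A(x-km_ky)\ge0$ gives

$$\mathrm{IQP}(x)\ge c_k(2H-Q)=c_k(1+f),\qquad f:=2H-Q-1 .$$

The function $f$ has mean zero. By Cauchy–Schwarz, $H^2\le Q/c_k$. Hence $2H-Q\le1/c_k\le\pi/2$, and so $f\le1$.

The function $Q-1$ is a harmonic of degree 2. Using (3) with $P_2=(kt^2-1)/(k-1)$ and $d_2=(k-1)(k+2)/2$, we get

$$H_2=\frac{k+2}{2(k+1)}(Q-1),\qquad\text{so}\qquad f_2=\frac{Q-1}{k+1}.$$

Thus $2(H-1)=f+(k+1)f_2$. Since $\|f_2\|_\infty\le d_2\|f\|_1$,

$$D(n,k)\le\|H-1\|_1\le k^3\|f\|_1 .$$

Consequently $\mathbb Ef_+=\|f\|_1/2\ge2\varepsilon$. As $f\le1$, we also have $\mathbb Ef_+\le\varepsilon+\Pr[f>\varepsilon]$. Hence $\Pr[f>\varepsilon]\ge\varepsilon$. $\square$

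### A.3 Proof of Lemma 3.3

*Proof.* **Step 1: a kernel.** Put $L=\lfloor k/16\rfloor$ and

$$K=\frac1{\sqrt{15}}\sum_{j=1}^{29}\sin\Big(\frac{\pi j}{30}\Big)Z_{L+j},\qquad G(t)=(t-0.45)\,K(t)^2 .$$

Then $K$ is of positive type and $\mathbb EK(t)^2=1$.

As $k\to\infty$, we have $2\beta_{L+j}\to\sqrt{17}/9$ for $0\le j\le29$. Moreover $\frac{\sqrt{17}}9\cos\frac\pi{30}>0.4556$. Combine the recurrence with the identity

$$\sin\frac{\pi(j-1)}{30}+\sin\frac{\pi(j+1)}{30}=2\cos\frac\pi{30}\,\sin\frac{\pi j}{30}.$$

For large $k$, it follows that $(t-0.455)K$ is of positive type. Writing $G=(t-0.455)K\cdot K+0.005K^2$, we conclude that

$$G\text{ is of positive type},\qquad\mathbb EG(t)\ge0.005,\qquad G(t)\le K(t)^2\,\mathbf 1[t>0.45]. \tag{5}$$

Next, $\binom{\ell+k}\ell16^{-\ell}\le(17/16)^{\ell+k}$ gives $d_\ell\le(17/16)^k17^\ell$. Since $\frac{17}{16}\cdot17^{1/16}<1.269$, Cauchy–Schwarz yields

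$$K(t)^2\le K(1)^2\le\sum_{j=1}^{29}d_{L+j}=O(1.269^k). \tag{6}$$

**Step 2: a frequency with large variance.** Let $\hat\mu(\xi)=\int e^{i\langle\xi,x\rangle}d\mu(x)$, which is real because $\mu$ is even. Put $\rho=0.47kN$ and

$$T=\mathbb E\big[G(t)\,\hat\mu(\rho(\theta-\theta'))^2\big]=\sum_{x,y}\mu(x)\mu(y)\,\mathbb E\big[G(t)\,e^{i\rho\langle\theta-\theta',\,x-y\rangle}\big].$$

Every term of the sum is nonnegative, because $G$ is a positive semidefinite kernel. The terms with $x=y$ give

$$T\ge\mathbb EG(t)\sum_x\mu(x)^2\ge0.0025/n. \tag{7}$$

We now bound $T$ from above. Let $S(\lambda)$ be the variance of $\hat\mu(\lambda\theta)$. Its mean is

$$\Omega(\lambda)=\mathbb E\cos(\lambda\theta_1)=\Gamma(k/2)\,(2/\lambda)^{k/2-1}J_{k/2-1}(\lambda).$$

Given $t$, the vector $\rho(\theta-\theta')$ is uniform on the sphere of radius $\lambda=\rho\sqrt{2-2t}$. Hence $T=\mathbb E[G(t)(\Omega(\lambda)^2+S(\lambda))]$. When $t>0.45$, this radius is below $0.47\sqrt{1.1}\,kN<0.493kN$. So (5) and (6) give

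$$T\le K(1)^2\,\mathbb E\,\Omega(\rho|\theta-\theta'|)^2+\max_{\lambda\le0.493kN}S(\lambda).$$

We have $|J_{k/2-1}|\le1$, and Newton's shell theorem gives $\mathbb E|\theta-\theta'|^{2-k}=1$. By Stirling's formula, $N^{k-2}=n$ and $0.47e>1.277$,

$$\mathbb E\,\Omega(\rho|\theta-\theta'|)^2\le\Gamma(k/2)^2(2/\rho)^{k-2}=O(k)\,(0.47eN)^{-(k-2)}=O(k)\,1.277^{-k}/n .$$

By (6), the first term in the bound on $T$ is at most $0.001/n$ for large $k$. Comparing with (7), we obtain

$$S(\lambda)\ge0.001/n\qquad\text{for some }\lambda\le0.493kN. \tag{8}$$

**Step 3: from frequency to degree.** Fix this $\lambda$. On the strip $|\operatorname{Im}z|\le0.1$, the function $\cos(\lambda\cos z)$ has modulus at most $e^{\lambda\sinh0.1}$. Shifting the contour shows that the $m$th Chebyshev coefficient of $\cos(\lambda t)$ has modulus at most $2e^{\lambda\sinh0.1-0.1m}$.

Let $U$ be the truncation of the Chebyshev series to degrees at most $0.496kN$. Since $0.493\sinh0.1<0.0494$,

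$$\sup_{|t|\le1}|\cos(\lambda t)-U(t)|\le\zeta:=22\,e^{-kN/5000}.$$

For $N\ge N_0$ we have $\zeta\le0.01N^{-k/2}\le0.01/\sqrt n$. In particular $\sum_\ell\hat U_\ell^2\le(1+\zeta)^2\le4$.

Now $\hat\mu(\lambda\theta)=\int\cos(\lambda\langle x,\theta\rangle)\,d\mu(x)$. So (2) gives

$$\sqrt{S(\lambda)}\le\zeta+2\Big(\max_{1\le\ell\le0.496kN}e_\ell(\mu)\Big)^{1/2}.$$

By (8), the maximum is at least $(\sqrt{0.001}-0.01)^2/(4n)>10^{-4}/n$. $\square$

### A.4 Proof of Theorem 3.4

*Proof.* Put $d=k-1$. We use Lieb's sharp Hardy–Littlewood–Sobolev inequality [21], in the spherical form given by Beckner [22]. For $1<p<2$ and $1/p+1/p'=1$, it states that

$$\sum_{\ell\ge0}\frac{\Gamma(d/p)\,\Gamma(\ell+d/p')}{\Gamma(d/p')\,\Gamma(\ell+d/p)}\,\|F_\ell\|_2^2\le\|F\|_p^2 .$$

Take $a=1/250$ and $p=2/(1+a)$, so that $d/p=(1+a)d/2$ and $d/p'=(1-a)d/2$. The bounds $\log y-1/y\le(\log\Gamma)'(y)\le\log y$ give

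$$\frac{\Gamma(\ell+d/p)}{\Gamma(\ell+d/p')}\le(\ell+d)^{ad},\qquad\frac{\Gamma(d/p')}{\Gamma(d/p)}\le2\Big(\frac{(1-a)d}2\Big)^{-ad}.$$

Let $N=n^{1/(k-2)}$ and $\ell\le0.496kN$. Since $0.992/0.996<0.996$, for large $k$ and $N$ we get

$$\|F_\ell\|_2^2\le2\Big(\frac{2(\ell+d)}{(1-a)d}\Big)^{ad}\|F\|_p^2\le2\,(0.997N)^{ad}\,\|F\|_p^2. \tag{9}$$

Let $\mu$ be even with at most $2n$ atoms. Put $F=H_\mu-1$ and $\delta=\|F\|_1$. As $|F|\le k$, we have $\|F\|_p^2\le k\,\delta^{1+a}$. Take $\ell$ from Lemma 3.3. By (4), (9) and $N^d=nN$,

$$\frac{10^{-4}}n\le(kN)^5\cdot2\cdot0.997^{ad}(nN)^a\cdot k\,\delta^{1+a}.$$

Equivalently,

$$(n\delta)^{1+a}\ge\frac{0.997^{-a(k-1)}}{2\cdot10^4\,k^6N^{5+a}} .$$

Now $-a\log(0.997)/(1+a)>1.1\cdot10^{-5}$ and $(5+a)/(1+a)\le5$. For large $k$, therefore, $n\delta\ge e^{k/10^5}N^{-5}$. $\square$

### A.5 Proof of Theorem 3.5

*Proof.* Fix $r>2$ and $\eta>0$, and let $s=\lceil\eta\log(4n)\rceil$. Eventually $k\ge2se^{1/\eta}$, and then

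$$\mathbb Et^{2s}=\prod_{i=0}^{s-1}\frac{2i+1}{k+2i}\le\Big(\frac{2s}k\Big)^s\le\frac1{4n}.$$

Let $\mu$ be even with at most $2n$ atoms. The diagonal terms give $\iint\langle x,y\rangle^{2s}\,d\mu\,d\mu\ge1/(2n)$.

The polynomial $t^{2s}$ is of positive type and equals 1 at $t=1$. It is thus a convex combination of $P_0,\dots,P_{2s}$, with weight $\mathbb Et^{2s}$ on $P_0$. So $e_\ell(\mu)\ge1/(4n)$ for some $1\le\ell\le2s$. With $F=H_\mu-1$, inequality (4) gives

$$\|F_\ell\|_2^2\ge\frac1{4n(2s)^5}.$$

Gaussian hypercontractivity [23, Chapter 5] states that $\|Y(g)\|_r\le(r-1)^{\ell/2}\|Y(g)\|_2$ for a polynomial $Y$ of degree $\ell$ and a standard Gaussian vector $g$. Apply it to the homogeneous extension of $F_\ell$. The length and direction of $g$ are independent, and $\||g|^\ell\|_r\ge\||g|^\ell\|_2$. Hence $\|F_\ell\|_r\le r^s\|F_\ell\|_2$ on the sphere.

By Hölder's inequality and $|F|\le k$,

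$$\|F_\ell\|_2^2=\mathbb E[FF_\ell]\le\|F\|_{r/(r-1)}\|F_\ell\|_r\le k\,\|F\|_1^{1-1/r}\,r^s\,\|F_\ell\|_2 .$$

Thus $\|F\|_1^{1-1/r}\ge n^{-1/2-\eta\log r-o(1)}$, uniformly in $\mu$. Let $\eta\to0$ and then $r\to\infty$. $\square$

### A.6 Proofs of Lemma 4.1 and Theorem 4.2

*Proof of Lemma 4.1.* Let $s$ be uniform on $\mathbb R^k/\Lambda$. Define the random measure

$$\pi_s=v\sum_{y\in\Lambda+s}\varphi(y)\,\delta_y .$$

Its mean is $\varphi(y)\,dy$. Unfolding the average over $s$ gives, for any function $\Phi$,

$$\mathbb E\iint\Phi(y-z)\,d\pi_s(y)\,d\pi_s(z)=v\sum_{x\in\Lambda}W(x)\Phi(x). \tag{10}$$

Taking $\Phi=1$ shows that $V$ is the variance of the total mass of $\pi_s$. In particular $V\ge0$.

Fix $\theta$. Let $M_+(u)$ and $M_-(u)$ be the $\pi_s$-masses of $\{\langle y,\theta\rangle>u\}$ and $\{\langle y,\theta\rangle\le u\}$. The distance between two points of $[-1,1]$ is the measure of the set of thresholds $u$ that separate them. So (10) with $\Phi(x)=|\langle x,\theta\rangle|$, and the same identity for the mean measure, give

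$$h(\theta)=2\int_{-1}^1\mathbb E[M_+M_-]\,du,\qquad I=2\int_{-1}^1\mathbb EM_+\,\mathbb EM_-\,du .$$

Finally,

$$4\operatorname{Cov}(M_+,M_-)=\operatorname{Var}(M_++M_-)-\operatorname{Var}(M_+-M_-)\le V .$$

Hence $h(\theta)-I\le V$. $\square$

*Proof of Theorem 4.2.* Put $\varepsilon=36\sqrt k\,2^k/n$. We may assume $\varepsilon\le1$, since $\Delta_{\rm MAP}<1$. Let $\omega$ be the volume of the unit ball, and set $P=n/(3\cdot2^k)$ and $v=\omega/P$.

Siegel's mean value theorem [24] provides a probability measure on lattices of covolume $v$ such that

$$\mathbb E_\Lambda\sum_{x\in\Lambda\setminus\{0\}}\Phi(x)=\frac1v\int\Phi$$

for bounded, compactly supported, Riemann integrable $\Phi$. Write $\bar h=\mathbb E_\theta h=m_kv\sum_xW(x)|x|$. Siegel's theorem gives

$$\mathbb E_\Lambda\bar h=I,\qquad\mathbb E_\Lambda V=vW(0)=1/P .$$

It also shows that the expected number of vectors $b_x$ is $2^kP=n/3$.

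Let $Y=I+V-\bar h$. By Lemma 4.1, $Y\ge\max h-\bar h\ge0$, and its mean is $1/P$. By Markov's inequality, some lattice has $Y\le3/P$ and at most $n$ vectors.

By Jensen's inequality,

$$I\ge\int\varphi(y)|y_1|\,dy=\frac{k\,m_k}{k+1}\ge\frac1{2\sqrt k}.$$

So $3/P\le\varepsilon I/2$, and $\bar h=I+V-Y\ge I/2$. Therefore $\max h/\bar h\le1+\varepsilon$. Inequality (1) gives $\Delta_{\rm MAP}\le3\varepsilon$. $\square$

### A.7 Proof of Proposition 4.3

*Proof.* Take $b_1,\dots,b_n$ independent and uniform on $\mathcal S$, so that $\mathbb E_\theta h=nm_k$. With independent random signs $\epsilon_i$, symmetrization and the contraction principle [25] give

$$\mathbb E_b[\max h]-nm_k\le2\,\mathbb E\Big|\sum_i\epsilon_ib_i\Big|\le2\sqrt n .$$

Some choice therefore has $\max h/\mathbb E_\theta h\le1+\sqrt{2\pi k/n}$. If $\sqrt{2\pi k/n}\le1$, then (1) gives $\Delta_{\rm MAP}\le8\sqrt{k/n}$. Otherwise that bound is trivial.

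For the second bound, put $M=\lfloor n/k\rfloor$. Let the rows of $X$ consist of $M$ independent uniformly random orthonormal bases, and let $A=XX^\top$. Then $X^\top X=MI_k$ and

$$\mathrm{LRP}_k(X)=M^2k=Mk\,\lambda_{\max}(A),$$

so $X$ is a global maximizer.

Fix $\theta$. For each basis, the sum of $\operatorname{sign}(\langle X_i,\theta\rangle)X_i$ over that basis has squared length $k$ and mean $km_k\theta$. The value $\mathrm{IQP}(\operatorname{sign}(X\theta))$ is the squared length of the total of these $M$ independent sums. Its mean is $Mk+M(M-1)kc_k$.

Some choice of bases thus has expected rounding ratio at most $c_k+(1-c_k)/M$. Hence $\Delta_{\rm avg}\le(\pi/2-1)/M\le2k/n$. $\square$

### A.8 Proof of Theorem 3.1

*Proof.* The upper bounds are Theorem 4.2 and Proposition 4.3. For the lower bounds, we first show that

$$D(n,k')\le4D(n,k)\qquad\text{for }3\le k'\le k. \tag{11}$$

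Let $\mu$ have at most $n$ atoms, and put $\delta=\|H_\mu-1\|_1$. We may assume $\delta\le1/2$, since $D(n,k')\le2$. By averaging, there is a $k'$-dimensional subspace on whose unit sphere the mean of $|H_\mu-1|$ is at most $\delta$.

Project the atoms onto this subspace. The restriction of $H_\mu$ is then $\kappa H_{\mu'}$, where $\mu'$ is a probability measure with at most $n$ atoms and $\kappa$ is the mean of the restriction. Since $|\kappa-1|\le\delta$, we get $\|H_{\mu'}-1\|_1\le2\delta/(1-\delta)\le4\delta$. This proves (11).

For (a), take $C=2000$, assume $N_0\ge e$, and put $k_1=\lfloor\log n/\log N_0\rfloor$. Suppose that $C\sqrt{\log n}\le k\le k_1$ and $n$ is large. Then Theorem 3.4 applies, and $n^{-5/(k-2)}\ge e^{-6k/C^2}$. So

$$D(n,k)\ge e^{k/(2\cdot10^5)}/n .$$

If instead $k_1<k\le\log n$, apply this bound at $k_1$, and use (11) together with $k_1\ge k/(2\log N_0)$. In both cases $k\to\infty$ with $n$. So for an absolute $c>0$ and all large $n$,

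$$\varepsilon:=\frac{D(n,k)}{4k^3}\ge\frac{e^{ck}}n .$$

In the range of (b), Theorem 3.5 gives $\varepsilon\ge n^{-1/2-o(1)}$.

By Proposition 3.2, at any sweep fixed point of positive value, each rounding achieves the ratio $(1+\varepsilon)c_k$ with probability at least $\varepsilon$. Global maximizers are such points, so $\Delta_{\rm best}\ge\varepsilon$. The probability that $n$ independent roundings all fail is at most $e^{-n\varepsilon}=o(1)$. $\square$
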